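\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tD}{\tilde D}
\newcommand{\tN}{\tilde N}

\title{Running Any Load Balancing Algorithm\\ Using Sparse Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many load balancing algorithms assume that the load balancer sees every departure. Mendelson and Kuang showed that the queue at an exponential server can be tracked to within $x$ at a message rate of $O(1/x^2)$, and analyzed Join-the-Shortest-Queue on such approximations at diffusion scale. Other algorithms need not survive their approximation: we give a stable two-server algorithm that it makes unstable.

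We construct an approximation that works for all routing algorithms at once. The load balancer runs the algorithm on an emulated system that has \emph{exactly the law} of the full-information system. We assume FIFO servers with known service time distributions, instantaneous messages, and a random seed shared by each server and the load balancer.

For exponential service times, every real queue stays within $x-1$ of its emulated copy forever, using at most $22/x^2$ one-bit messages per job on average. This holds for any number of servers, any service rates and any exogenous arrival process, and the order $1/x^2$ is optimal in the worst case. For finite-variance service times, $O(1/x^2)$ messages per job keep each real queue at most $x$ above its copy if the service times are bounded away from zero. Without that condition the excess is $O(x+\log n)$ over $n$ jobs, with high probability. With broadcast messages and public seeds, the method also decentralizes any control policy of a Markovian queueing network.
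\end{abstract}

\section{Introduction}

A load balancer can know all queue lengths exactly if the servers report every departure, at a cost of one message per job. Many routing algorithms are built on this information. They include Join-the-Shortest-Queue (JSQ), rules that weigh queues by server speed, threshold and overflow rules, and policies computed by dynamic programming or learned from data. A designer who can afford only a small fraction of a message per job would like to keep such an algorithm, together with whatever is known about its performance.

\citet{MK} proposed a modular route to this goal in their CARE model. A communication protocol supplies the load balancer with approximate queue lengths, and a separately chosen algorithm routes on them. Their error-triggered protocol keeps the error of an exponential server below $x$ with about one message every $x^2$ service times. They express the expectation that good full-information algorithms remain good on accurate approximations, and they establish this for JSQ in a diffusion limit with a fixed number of servers.

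A bound on the error cannot give such a statement for general algorithms. A small error can change a routing decision, the changed decision alters all later states, and a systematic bias in the approximation can accumulate. Proposition~\ref{prop:fail} shows that stability itself can be lost. We therefore ask:
\begin{center}
Is there one sparse protocol under which every algorithm keeps its performance?
\end{center}

\paragraph{Exact Emulation as Intermediary} We require more of the approximation than accuracy. It must also have the same distribution as the process it approximates. An algorithm that is fed such an approximation behaves exactly as it would under full information, so no continuity or robustness property of the algorithm is needed. Its performance then passes to the real system through the error bound.

The difficulty is that three requirements must hold together. The emulated departures must have exactly the right law. They must follow the real departures in real time, even through very unlikely bursts and pauses. And they must be steered by only about one message per $x^2$ jobs. We meet all three by splitting the error between two registers. The server adds real service to the first. The load balancer draws emulated service from the second, which evolves as the time reversal of the first. When the first register leaves its range, the server sends a message and the two registers are exchanged.

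\paragraph{Preview of Main Contributions} Throughout, service time distributions are known, messages are instantaneous, and senders share a random seed with their receivers.
\begin{enumerate}
\item \emph{One protocol for all algorithms.} For exponential FIFO servers we obtain an exact emulation with error at most $x-1$, using at most $22/x^2$ one-bit messages per job. The bounds are non-asymptotic. They do not depend on the algorithm, the number of servers, their rates, or the arrival process. We also show that order $1/x^2$ messages are necessary, already for JSQ on two heavily loaded servers.

\item \emph{General service times.} The quadratic message rate extends to finite-variance service times. The real queues never exceed the emulated ones by more than a constant if service times are bounded away from zero. Otherwise we incur a term logarithmic in the number of jobs. If servers learn service times on arrival, then every job finishes within a fixed time of its emulated copy, for any finite-variance distribution.

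\item \emph{Networks.} Any centralized policy for a Markovian queueing network can be run by agents who see only local events and broadcast at most $22/x^2$ bits per job movement. The additive loss at a buffer is at most $x-1$ times its degree.
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:model} gives the model and states the results, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:components} defines the two-register schemes. Section~\ref{sec:link1} proves that their outputs are exact, and Section~\ref{sec:link2} embeds them in queueing systems. Section~\ref{sec:connect} contains the lower bound, the counterexample and the diffusion-scale consequence.

\paragraph{Notation} We write $[K]=\{1,\dots,K\}$ and $y^+=\max\{y,0\}$. For a counting process $X$, we write $X(s,t]$ and $X[s,t]$ for the number of its points in these intervals. A tilde marks an emulated quantity. Pathwise statements hold almost surely.

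\section{The Model and Summary of Contributions}\label{sec:model}

\subsection{The Model}

We use the four components of the CARE model, with the addition of shared seeds and with messages that need not be queue lengths.

\subsubsection{The Environment Component}
There are $K$ non-idling FIFO servers, initially empty. Jobs arrive according to a locally finite counting process $A$ that is independent of the service times. We assume nothing else about $A$. Service times at server $i$ are i.i.d.\ with a known law $F_i$ on $(0,\infty)$, of mean $1/\mu_i$ and variance $\sigma_i^2<\infty$, and are independent across servers. Let $A_i$ and $D_i$ count the arrivals to and departures from server $i$, and let $Q_i=A_i-D_i$. If events coincide, departures and messages about earlier jobs are processed before a new job is routed.

\subsubsection{The Communication Component}
Each server may send messages to the load balancer, and they arrive without delay. All parties have a common clock. Only jobs travel from the load balancer to the servers. Let $M_i(t)$ be the number of messages sent by server $i$ up to time $t$, and let $M=\sum_iM_i$. Each server shares with the load balancer a \emph{seed}, which is a sequence of i.i.d.\ uniform random variables. The seeds are independent of one another and of the environment.

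\subsubsection{The Resource Allocation Component}
An \emph{algorithm} $\pi$ assigns each job to a server on arrival. Its decision may be any measurable function of the arrival times so far, its earlier decisions, all past departure times at all servers, and independent randomness. The \emph{full-information system} is the environment controlled by $\pi$ with access to the true departures. We mark its quantities with a superscript $\pi$.

\subsubsection{The Approximation Component}
From the messages, the seeds and its own history, the load balancer generates emulated departure processes $\tD_i$ in real time, and sets $\tQ_i=A_i-\tD_i$. It routes by applying $\pi$ with $\tD$ in place of $D$. Each job joins the same server in the real and in the emulated system.

\begin{definition}[Exact emulation]
The emulation is \emph{exact} if the process $(A_i,\tD_i)_{i\in[K]}$ has the same law as $(A_i^\pi,D_i^\pi)_{i\in[K]}$. In particular, $\tQ$ is then a copy of $Q^\pi$.
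\end{definition}

\subsection{Summary of Main Results}

None of the protocols below depends on the algorithm or on the law of the arrival process.

\paragraph{Exponential Service Times} Our main result is the following.

\begin{theorem}\label{thm:exp}
Suppose that $F_i$ is exponential for each $i$, and let $x\ge5$ be an integer. There is a protocol with one-bit messages such that, for every arrival process and every algorithm $\pi$:
\begin{enumerate}
\item[(i)] the emulation is exact;
\item[(ii)] $|Q_i(t)-\tQ_i(t)|\le x-1$ for all $i\in[K]$ and $t\ge0$;
\item[(iii)] $\E M(t)\le (22/x^2)\,\E A(t)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

Hence any bound on the queue lengths under $\pi$, transient or stationary, in mean or in the tail, holds under sparse communication after a shift by $x-1$. The same is true of response times.

\begin{corollary}\label{cor:response}
In the setting of Theorem~\ref{thm:exp}, let $R_k$ be the response time of the $k$th job. Let $G$ be an independent sum of $x-1$ exponential variables of rate $\min_i\mu_i$. Then $\PP(R_k>t)\le\PP(R_k^\pi+G>t)$ for all $t$.
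\end{corollary}

\paragraph{General Service Times} In the next two theorems a message holds a job index and at most two real numbers. In the first, a server learns a service time only by completing the job.

\begin{theorem}\label{thm:gen}
For each $i$ choose $w_i>0$ with $w_i\ge9\sigma_i$. There is a protocol such that, for every arrival process and every algorithm $\pi$, the emulation is exact and, for all $i$ and $t$,
\[
\E M_i(t)\le\frac{160\sigma_i^2}{w_i^2}\,\E A_i(t),
\qquad
Q_i(t)\le\tQ_i(t)+H_i(A_i(t)).
\]
Here $H_i(n)$ is a nondecreasing random sequence with the following properties.
\begin{enumerate}
\item[(a)] If $F_i$ is supported on $[b_{\min},\infty)$ with $b_{\min}>0$, then $H_i(n)\le\lceil w_i/b_{\min}\rceil$ for all $n$.
\item[(b)] For any $F_i$ and any integer $h\ge2\mu_iw_i$,
\[
\PP(H_i(n)>h)\le n(h+1)\exp\Big(-\frac{h}{8(1+\mu_i^2\sigma_i^2)}\Big).
\]
\end{enumerate}
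\end{theorem}

Case (a) includes all integer-valued service times. There, the choice $w_i=xb_{\min}$ gives $Q_i\le\tQ_i+x$ at all times with $O(1/x^2)$ messages per job.

In some systems a server can read the size of a job that the load balancer cannot. Call an algorithm \emph{workload-aware} if it may also use the service times of all previously routed jobs.

\begin{theorem}\label{thm:size}
Suppose that each server learns the service time of a job when the job reaches it. Choose $w_i>0$ with $w_i\ge9\sigma_i$. There is a protocol such that, for every arrival process and every workload-aware algorithm, the emulation is exact and $\E M_i(t)\le(80\sigma_i^2/w_i^2)\,\E A_i(t)$. Moreover, every job at server $i$ completes within $w_i$ time units of its emulated copy.
\end{theorem}

For identical servers, routing to the least workload reproduces a central FIFO queue. Theorem~\ref{thm:size} thus matches the response times of a coupled $G/GI/K$ queue up to an additive constant that depends on neither $K$ nor the load.

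\paragraph{Networks} A \emph{Markovian network} has finitely many buffers, initially empty, and finitely many links. Each link $e$ leads from a buffer or the outside to a different buffer or the outside. It fires at a controlled rate $r_e(t)$, and a firing moves one job along it. If the origin is an empty buffer, the firing is produced by a timer and moves nothing. A \emph{centralized policy} chooses the vector $r(t)$ from a bounded feasible set, as a function of all earlier firings and of independent randomness. It gives rate zero to links that leave empty buffers. This covers routing and preemptive scheduling in multiclass exponential networks with Poisson arrivals, including systems with several load balancers.

\begin{theorem}\label{thm:net}
Consider a Markovian network in which each link is operated by an agent who observes only its firings. Suppose that messages are broadcast, and that the seeds and the policy's randomness are public. For every integer $x\ge5$ and every centralized policy $\pi$, the agents can maintain a common process $\tQ$ with the law of $Q^\pi$, and apply feasible rates, so that
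\[
Q_j(t)\le\tQ_j(t)+d_j(x-1)\qquad\text{for all buffers $j$ and all $t\ge 0$},
\]
where $d_j$ is the number of links entering or leaving $j$. Each broadcast is one bit. The expected number of broadcasts by time $t$ is at most $22/x^2$ times the expected number of job movements under $\pi$ by time $t$.
\end{theorem}

\paragraph{Connecting Communication to Performance} The order $1/x^2$ cannot be improved, even by protocols that give up exactness and send arbitrarily long messages.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $x\ge1$ and $0<\eps\le c/x^2$. Consider two exponential servers of rate $1$ with Poisson arrivals of rate $2(1-\eps)$. If a protocol and routing rule satisfy
\begin{equation}\label{eq:guarantee}
\E\max_iQ_i(t)\le\E\max_iQ_i^{\rm JSQ}(t)+x\qquad\text{for all sufficiently large }t,
\end{equation}
then $\liminf_{t\to\infty}\E M(t)/\E A(t)\ge c/x^2$.
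\end{theorem}

The protocol recommended by \citet{MK} is ET-$x$ with MSR. It emulates every job with its mean service time, and resets the emulation to the true queue length when the error reaches $x$. It satisfies part (ii) of Theorem~\ref{thm:exp}, but this does not suffice.

\begin{proposition}\label{prop:fail}
There is a system with two exponential servers and periodic arrivals, and an algorithm using only current queue lengths, that is stable under full information but unstable under ET-$x$ with MSR for every $x\ge20$.
\end{proposition}

Finally, consider the diffusion scaling of \citet{MK}. The number $K$ and a horizon $T$ are fixed. In the $n$th system $\E A^n(T)=O(n)$, and service times at server $i$ are distributed as $b/(n\bar\mu_i)$, where $b$ has mean $1$ and finite variance. The nominal workload $W_i^n$ is $n\bar\mu_i$ times the time server $i$ needs to clear its queue.

\begin{corollary}\label{cor:diff}
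Let $m_n\to\infty$, arbitrarily slowly. Any sequence of algorithms has exact emulations with $\E M^n(T)=O(m_n)$ and
\[
n^{-1/2}\max_{i\in[K]}\sup_{t\le T}\Big\{\big(Q_i^n(t)-\tQ_i^n(t)\big)^++\big|W_i^n(t)-\tilde W_i^n(t)\big|\Big\}\to0\quad\text{in probability}.
\]
\end{corollary}

\begin{remark}[Limitations]
Our constants are larger than those of ET-$x$ with MSR, which also needs no seed. Theorem~\ref{thm:gen} bounds the real queues only from above, and we do not know whether the dependence on $n$ in case (b) can be removed. Theorem~\ref{thm:lower} is a worst-case statement, and a particular system or objective may need fewer messages.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{State Approximation} From \citet{MK} we take the CARE decomposition, queue emulation, and the observation that a server can reproduce the load balancer's estimate of its own queue. Their quadratic message bound is for exponential service times. Their performance results concern JSQ at diffusion scale, and for general service times they use $\omega(n^{1/2})$ messages. Corollary~\ref{cor:diff} uses $\omega(1)$ messages and applies to any algorithm.

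Routing on stale or estimated queue lengths is also studied by \citet{BBL}, \citet{VKO} and \citet{ZSW}, who obtain fluid limits, stability or heavy-traffic optimality for particular families of rules. \citet{LZ} give a rule that is heavy-traffic optimal in a discrete-time model with capacity slack $\eps$, using $\omega(\sqrt\eps)$ messages per job. \citet{GTZ} prove delay lower bounds under joint limits on memory and messages. We do not limit memory.

\paragraph{Policy Tracking} The closest work in aim is that of \citet{LM}. They mimic an arbitrary wireless scheduling policy under observation delay, with a bounded performance gap. The idea of running an arbitrary policy on an emulated system and copying its actions is theirs. Under delay, the controller eventually receives the observations and can replay them. Here almost all service completions are never reported, so the emulated randomness has to be synthesized. \citet{Mag} and \citet{Bau} track fluid trajectories and obtain guarantees at fluid scale.

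\paragraph{Causal Coding} \citet{GK} show that one-bit threshold-triggered messages are optimal for causal mean-square estimation of a class of continuous Markov processes. Their reconstruction does not have the law of the source. Lossy coding with a prescribed output law and shared randomness is studied, for block codes, by \citet{SLY}. \citet{FMM} impose the law of the source on a causal filter, for Gaussian signals and mean-square error, without a message constraint. We are not aware of an earlier scheme that combines an exact output law, causality, a sure error bound and a quadratic message rate.

\paragraph{Methodology on Output Theorems} Theorems~\ref{thm:poisson} and~\ref{thm:iid} below are output theorems in the style of \citet{Bur}: the state is independent of the past output, as in the quasi-reversible queues of \citet{Kel}. The density in Lemma~\ref{lem:g} is the quasi-stationary density of a compensated Poisson process in an interval; see \citet{Ber} for the general theory. Exchanging registers after a rejection resembles the reversal of direction in non-reversible Metropolis samplers \citep{DHN}. We prove directly everything we need about our schemes.

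\section{The Approximation and Communication Components}\label{sec:components}

\subsection{Overview}

We first set queues aside. A sender observes an input stream, and a receiver must produce an output stream with the same law and nearly the same cumulative totals.

Burke's theorem suggests a first attempt. Feed a Poisson input into a critically loaded $M/M/1$ queue with room for $x$ customers, drive its service from the seed, and output both departures and overflows. The output is Poisson and stays close to the input. However, the sender must speak whenever the queue pushes against a boundary, and this happens at rate of order $1/x$. To reach $1/x^2$, a single message must have a lasting effect. In the schemes below, a message places the receiver's register at an end of its range, where its own dynamics push it inward.

\subsection{Poisson Input}

\begin{lemma}\label{lem:g}
Let $x\ge5$, $\beta=2\pi/x$, and
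\[
\gamma=1-\beta\cot\beta+\log(\beta/\sin\beta).
\]
Then $0<\gamma\le22/x^2$. There are a number $\ell\in(1,x/2)$ and a probability density $g$ that is positive on $[0,\ell)$, zero elsewhere, continuous on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:ode}
g'(u)=(1-\gamma)g(u)-g(u-1),\qquad u\in(0,\ell)\setminus\{1\}.
\end{equation}
\end{lemma}

\begin{proof}
Both $1-\beta\cot\beta$ and $\log(\beta/\sin\beta)$ are power series in $\beta^2$ with positive coefficients and no constant term. Hence $\gamma>0$, and $x^2\gamma$ is largest at $x=5$, where $\gamma<0.88$.

Put $g=0$ on $(-\infty,0)$ and $g(0)=1$, and solve \eqref{eq:ode} successively on $[0,1],[1,2],\dots$. The solution is positive on $[0,1]$. Let $L=x/2=\pi/\beta$ and $\psi(u)=(\beta/\sin\beta)^u\sin(\beta u)$. The addition formula for the sine gives $\psi'(u)=\psi(u+1)-(1-\gamma)\psi(u)$. Therefore
\[
(\psi g)'(u)=\psi(u+1)g(u)-\psi(u)g(u-1).
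\]
Integrating over $[0,L]$ and using $\psi(0)=\psi(L)=0$ gives $\int_{L-1}^L\psi(u+1)g(u)\,du=0$. Since $\psi<0$ on $(L,L+1)$, the function $g$ has a zero below $L$. Let $\ell$ be its first positive zero, set $g=0$ beyond $\ell$, and normalize.
\end{proof}

\begin{definition}[The Poisson exchange scheme]\label{def:poisson}
The input is a unit-rate Poisson process $N$, and the output is a counting process $\tN$. The registers $U(0)$ and $V(0)$ are independent with density $g$, and independent of $N$. Between transitions, $U$ decreases and $V$ increases at unit speed. The transitions are:
\begin{enumerate}
\item[(P1)] At a point of $N$ with $U<\ell-1$, add $1$ to $U$.
\item[(P2)] At rate $q(V)=g(V-1)/g(V)$, subtract $1$ from $V$ and output a point.
\item[(P3)] At a point of $N$ with $U\ge\ell-1$, exchange $U$ and $V$, output a point, and send the bit $1$.
\item[(P4)] When $U$ reaches $0$, exchange $U$ and $V$, and send the bit $0$.
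\end{enumerate}
The initial registers, and the exponential variables that drive (P2), are taken from the seed.
\end{definition}

By \eqref{eq:ode} we have $q=1-\gamma-g'/g$, so
\begin{equation}\label{eq:survival}
\exp\Big(-\int_{v-s}^vq(y)\,dy\Big)=e^{-(1-\gamma)s}\frac{g(v)}{g(v-s)}.
\end{equation}
Since $g(\ell)=0$, the register $V$ never reaches $\ell$. Since $q=0$ on $[0,1)$, it never becomes negative. Thus both registers stay in $[0,\ell)$. Inspection of the four transitions shows that $Z=U+V$ satisfies
\begin{equation}\label{eq:conserve}
Z(t)=Z(0)+N(t)-\tN(t).
\end{equation}

The receiver can follow $V$, and hence $\tN$, from the seed and the bits. Between messages it runs (P2). On the bit $0$ it sets $V=0$. On the bit $1$ it needs the old value of $U$. By \eqref{eq:conserve}, this is the unique number in $[\ell-1,\ell)$ congruent to $Z(0)-V$ modulo $1$.

\subsection{General I.I.D.\ Input}

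\begin{lemma}\label{lem:sub}
Let $b$ have law $F$ with variance $\sigma^2$. Let $w>0$ with $w\ge9\sigma$, and put $\rho=1-80\sigma^2/w^2>0$. There are a real number $m$ and a probability density $g$, positive exactly on $(-w/4,w/4)$, such that
\[
f(u):=\E\,g(u-b+m)\ge\rho\,g(u)\qquad\text{for all }u.
\]
\end{lemma}

\begin{proof}
Let $\phi(u)=((1-u^2)^+)^2$. We claim that
\begin{equation}\label{eq:phi}
\phi(u+y)\ge\phi(u)+\phi'(u)y-5\phi(u)y^2\qquad\text{for }|u|<1,\ |y|\le1.
\end{equation}
Put $s=1-u^2$. If $|u+y|\le1$, the left side minus the right side equals
\[
y^2\big((y+2u)^2-(2s-5s^2)\big).
\]
If $s\ge2/5$, then $2s-5s^2\le0$. Otherwise $|u|>3/4$, so $(y+2u)^2>1/4$, while $2s-5s^2\le1/5$. This proves \eqref{eq:phi} when $|u+y|\le1$. In the remaining case we may assume $u\ge0$, and then $y>1-u$. The right side of \eqref{eq:phi} is nonincreasing in $y\ge0$, and at $y=1-u$ it is at most $\phi(1)=0$. The claim follows.

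Let $g(u)$ be proportional to $\phi(4u/w)$. Let $B=\{|b-\E b|\le w/8\}$, which has positive probability by Chebyshev's inequality, and let $m=\E[b\mid B]$. On $B$ we have $|b-m|\le w/4$. Apply \eqref{eq:phi} with $y=4(m-b)/w$ and integrate over $B$. The linear term vanishes, and we obtain
\[
f(u)\ge g(u)\Big(1-\PP(B^c)-\frac{80}{w^2}\E[(b-m)^2;B]\Big).
\]
Finally, $\E[(b-m)^2;B]\le\E[(b-\E b)^2;B]$ and $\PP(B^c)\le64\,\E[(b-\E b)^2;B^c]/w^2$.
\end{proof}

Let $\alpha=\rho g/f$ where $g>0$, and $\alpha=0$ elsewhere. Then $0\le\alpha\le1$.

\begin{definition}[The i.i.d.\ exchange scheme]\label{def:iid}
The input $b_1,b_2,\dots$ is i.i.d.\ with law $F$. The registers $U_0$ and $V_0$ are independent with density $g$, and independent of the input. At step $n$, a proposal $\bar c_n$ is drawn, using the seed, from the law
\[
\frac{g(V_{n-1}-c+m)}{f(V_{n-1})}\,F(dc).
\]
Independently, the sender \emph{accepts} with probability $\alpha(U_{n-1}+b_n-m)$.
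\begin{itemize}
\item On acceptance, the output is $c_n=\bar c_n$, and $(U_n,V_n)=(U_{n-1}+b_n-m,\;V_{n-1}-c_n+m)$. Nothing is sent.
\item On rejection, the output is $c_n=b_n$, and $(U_n,V_n)=(V_{n-1},U_{n-1})$. The sender transmits the \emph{report} $(n,b_n,U_{n-1})$.
\end{itemize}
\end{definition}

The receiver can compute $c_n$ and $V_n$ from the seed and the reports of steps $1,\dots,n$.

\section{The Communication-Approximation Link}\label{sec:link1}

We treat the discrete scheme first, because its proof shows the role of the exchange most clearly.

\begin{theorem}\label{thm:iid}
In the i.i.d.\ exchange scheme:
\begin{enumerate}
\item[(i)] $c_1,c_2,\dots$ are i.i.d.\ with law $F$;
\item[(ii)] $\big|\sum_{k=p}^n(b_k-c_k)\big|<w$ for all $p\le n$;
\item[(iii)] given $c_1,\dots,c_{n-1}$, step $n$ is a rejection with probability $80\sigma^2/w^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
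Suppose that, given $c_1,\dots,c_{n-1}$, the pair $(U_{n-1},V_{n-1})$ has density $g(u)g(v)$. We compute the conditional law of $(U_n,V_n,c_n)$ with respect to $du\,dv\,F(dc)$.

The variable $U_{n-1}+b_n-m$ has density $f$. On acceptance, $U_n$ therefore has the subdensity $f\alpha=\rho g$, and acceptance has probability $\rho$. Independently, the pair $(V_{n-1}-\bar c_n+m,\bar c_n)$ has density
\[
g(v+c-m)\,\frac{g(v)}{f(v+c-m)}=\frac{1}{\rho}\,g(v)\,\alpha(v+c-m).
\]
So acceptance contributes $g(u)g(v)\,\alpha(v+c-m)$.

On rejection, $(U_n,V_n,c_n)=(V_{n-1},U_{n-1},b_n)$. This contributes $g(u)g(v)\big(1-\alpha(v+c-m)\big)$.

The two contributions add up to $g(u)g(v)$. Thus $c_n$ has conditional law $F$, and the hypothesis holds again at step $n+1$. Induction gives (i) and (iii). For (ii), note that $U_n+V_n=U_{n-1}+V_{n-1}+b_n-c_n$ in both cases, and that both registers stay in $(-w/4,w/4)$.
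\end{proof}

\begin{theorem}\label{thm:poisson}
In the Poisson exchange scheme with an integer $x\ge5$:
\begin{enumerate}
\item[(i)] $\tN$ is a unit-rate Poisson process, and for each $t$ the pair $(U(t),V(t))$ has density $g(u)g(v)$ and is independent of $(\tN(s))_{s\le t}$;
\item[(ii)] in every bounded interval, the numbers of points of $N$ and of $\tN$ differ by at most $x-1$;
\item[(iii)] the expected number of messages in $[0,t]$ is at most $\gamma t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau$ be the time of the first output.

\emph{Step 1: $\tau$ is finite and is preceded by finitely many transitions.} Before $\tau$, each point of $N$ raises $Z$ by one, and $Z<2\ell<x$. So $\tau$ occurs no later than the $x$th point of $N$. Just after a transition (P4) before $\tau$, we have $U=Z\ge Z(0)>0$. Consecutive transitions (P4) before $\tau$ are therefore at least $Z(0)$ apart.

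\emph{Step 2: a bound on the density before $\tau$.} Let $p^n_t(u,v)$ be the subdensity of $(U(t),V(t))$ on the event that $\tau>t$ and at most $n$ transitions have occurred. Set $p^{-1}=0$, and $p^n_t(u,v)=0$ for $u<0$. We claim that
\begin{equation}\label{eq:dom}
p_t^n(u,v)\le e^{-t}g(u)g(v).
\end{equation}

A path that is at $(u,v)$ at time $t$, and has had no transition in the last $s$ time units, was at $(u+s,v-s)$ at time $t-s$. This requires $s\le s^*:=\min\{t,v,\ell-u\}$. By \eqref{eq:survival}, the probability of no transition along this stretch is
\[
\kappa(s)=e^{-s}\,e^{-(1-\gamma)s}\frac{g(v)}{g(v-s)}.
\]
The stretch begins with (P1), at time zero, or with (P4). Decomposing accordingly,
\begin{equation}\label{eq:last}
p^n_t(u,v)=\int_0^{s^*}p^{n-1}_{t-s}(u+s-1,v-s)\,\kappa(s)\,ds+\kappa(s^*)\cdot
\begin{cases}
g(u+t)g(v-t),&s^*=t,\\
p^{n-1}_{t-v}(0,u+v),&s^*=v,\\
0,&s^*=\ell-u.
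\end{cases}
\end{equation}
Ties between the cases form a null set and may be resolved arbitrarily. We use \eqref{eq:last} to fix the version of $p^n$, also at $u=0$. The motion between transitions is a translation that crosses $\{u=0\}$ at unit speed. Hence $p^{n-1}_t(0,v)\,dt\,dv$ is the mean measure of the time and position of such crossings after at most $n-1$ transitions. This justifies the second case.

Assume \eqref{eq:dom} for $n-1$, and define
\[
\Phi(s)=e^{-(t-s)}g(u+s)g(v-s)\kappa(s)=e^{-t}g(v)\,e^{-(1-\gamma)s}g(u+s).
\]
By \eqref{eq:ode}, $-\Phi'(s)=e^{-t}g(v)e^{-(1-\gamma)s}g(u+s-1)$, and this bounds the integrand in \eqref{eq:last}. The last term in \eqref{eq:last} is at most $\Phi(s^*)$ in each of the three cases. In the second case this uses the symmetry of $g(u)g(v)$. Thus $p_t^n(u,v)\le\Phi(0)$, which is \eqref{eq:dom}. By Step 1, the subdensity $p_t=\lim_np_t^n$ on the event $\{\tau>t\}$ obeys the same bound.

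\emph{Step 3: the first output.} The state $(u,v)$ is entered at time $\tau$ either by (P2) from $(u,v+1)$, or by (P3) from $(v,u)$. The density of $(\tau,U(\tau),V(\tau))$ is therefore
\[
p_t(u,v+1)\frac{g(v)}{g(v+1)}\one_{\{v<\ell-1\}}+p_t(v,u)\one_{\{v\ge\ell-1\}}\le e^{-t}g(u)g(v).
\]
Both sides integrate to one, the left side by Step 1. So they are equal almost everywhere. Hence $\tau$ is a unit exponential variable, and the state at time $\tau$ is independent of $\tau$ and has the initial law. By the strong Markov property, $\tN$ is a unit-rate Poisson process, and there are finitely many transitions in bounded time.

Since $\PP(\tau>t)=e^{-t}$, the bound $p_t\le e^{-t}g(u)g(v)$ is also an equality almost everywhere. Conditioning on the output times in $[0,t]$, and applying this equality from the last of them, completes the proof of (i). Part (ii) follows from \eqref{eq:conserve}, because $0\le Z<x$ and the counts are integers.

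\emph{Step 4: messages.} By (i), the expected number of transitions (P3) in $[0,t]$ is $t\int_{\ell-1}^\ell g$. Before each transition (P4), $U$ descends to zero at unit speed. The number of these transitions is therefore at most $\liminf_{\delta\downarrow0}\delta^{-1}\int_0^t\one_{\{U(s)<\delta\}}ds$. By Fatou's lemma and (i), its mean is at most $tg(0)$. Integrating \eqref{eq:ode} over $[0,\ell]$ gives $g(0)+\int_{\ell-1}^\ell g=\gamma$, which proves (iii).
\end{proof}

\section{The Approximation-Performance Link}\label{sec:link2}

\subsection{Exponential Servers and Networks}

We will run each copy of the Poisson scheme on a local clock whose speed is set by the emulated system. Let $(N_e,\tN_e,\mathcal M_e)$, for $e$ in a finite set, be independent copies of the input, output and message count. Let $\zeta$ be an independent random element. Define
\[
T_e(t)=\int_0^tr_e(s)\,ds,\qquad X_e(t)=N_e(T_e(t)),\qquad\tilde X_e(t)=\tN_e(T_e(t)),
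\]
where $r(t)$ is a bounded nonnegative measurable function of $t$, $\zeta$ and $(\tilde X(s))_{s<t}$. These equations are solved from one jump of $\tilde X$ to the next.

We use the random time change representation \citep[Chapter 6]{EK}. It says that independent unit Poisson processes, run at bounded rates that are predictable functions of the time-changed processes and of independent data, have those rates as their intensities and have no common jumps.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] $\tilde X_e$ has intensity $r_e$ in the filtration generated by $\zeta$ and $\tilde X$.
\item[(b)] $X_e$ has intensity $r_e$ in the filtration generated by $\zeta$, all seeds, and $X$.
\item[(c)] $\E\,\mathcal M_e(T_e(t))\le\gamma\,\E\tilde X_e(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the representation applied to the processes $\tN_e$, which are independent and Poisson by Theorem~\ref{thm:poisson}. For (b), note that $\tN_e$ on $[0,s]$ is a function of the seed and of $N_e$ on $[0,s]$. So $r$ is also a predictable function of $\zeta$, the seeds and $X$, and the representation applies to the processes $N_e$.

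For (c), let $\mathcal G_s$ be generated by $\zeta$, the other copies, and $\tN_e$ on $[0,s]$. Until $T_e$ exceeds $s$, the construction reads $\tN_e$ only on $[0,s]$. Hence $T_e(t)$ is a bounded $(\mathcal G_s)$-stopping time. By Theorem~\ref{thm:poisson}(i), the registers at local time $s$ have their initial law and are independent of $\mathcal G_s$. The Markov property and Theorem~\ref{thm:poisson}(iii) give $\E[\mathcal M_e(s,s+\delta]\mid\mathcal G_s]\le\gamma\delta$. Therefore
\[
\E\,\mathcal M_e(T_e(t))\le\sum_{k\ge0}\E\big[\one_{\{T_e(t)>k\delta\}}\,\mathcal M_e(k\delta,(k+1)\delta]\big]\le\gamma\big(\E T_e(t)+\delta\big).
\]
Let $\delta\to0$, and use $\E T_e(t)=\E\tilde X_e(t)$, which follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Server $i$ has a Poisson stream $S_i$ of potential completions, of rate $\mu_i$. While it is busy these are its completions, and while it is idle it generates them with a timer. It feeds $S_i$ into a copy of the Poisson scheme while $\tQ_i>0$, and freezes the scheme while $\tQ_i=0$. The outputs are the emulated departures. Both the server and the load balancer know $A_i$ and the outputs, so both know when the scheme is running.

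Formally, let $\zeta$ consist of $A$ and the randomness of $\pi$. Set $r_i(t)=\mu_i\one_{\{\tQ_i(t-)>0\}}$ and $\tD_i=\tilde X_i$. Add a second copy $i'$ with $r_{i'}=\mu_i-r_i$, whose outputs and messages are discarded, and put $S_i=X_i+X_{i'}$. By Lemma~\ref{lem:clock}(b), $S_i$ has the constant intensity $\mu_i$. By Watanabe's characterization \citep{Bre}, the $S_i$ are independent Poisson processes, independent of $\zeta$ and the seeds. So this construction is the real system under the stated protocol.

By Lemma~\ref{lem:clock}(a), each nonempty emulated queue is served at rate $\mu_i$, given the arrival process and the emulated history. Routing follows $\pi$. This is the full-information system, which proves (i). Lemma~\ref{lem:clock}(c) gives $\E M_i(t)\le\gamma\,\E\tD_i(t)\le\gamma\,\E A_i(t)$, which proves (iii).

For (ii), Theorem~\ref{thm:poisson}(ii) gives $|X_i(s,t]-\tD_i(s,t]|\le x-1$. If $Q_i(t)>0$, let $s$ be the start of the current real busy period. Since $S_i(s,t]\ge X_i(s,t]$,
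\[
Q_i(t)=A_i[s,t]-S_i(s,t]\le A_i[s,t]-\tD_i(s,t]+x-1\le\tQ_i(t)+x-1.
\]
If $\tQ_i(t)>0$, let $s$ be the start of the current emulated busy period. Then $S_i(s,t]=X_i(s,t]$, and
\[
\tQ_i(t)=A_i[s,t]-\tD_i(s,t]\le A_i[s,t]-S_i(s,t]+x-1\le Q_i(t)+x-1.
\]
Each inequality is trivial when its left side is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:response}]
Suppose job $k$ joins server $I$, in position $J$ of the real queue and position $\tilde J$ of the emulated queue. Given the past, $R_k$ is a sum of $J\le\tilde J+x-1$ independent exponential variables of rate $\mu_I$. By exactness, a sum of $\tilde J$ such variables has the law of $R_k^\pi$. The remaining terms are stochastically dominated by $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Attach a copy of the scheme to each link. Let $\zeta$ be the policy's randomness, and let $r(t)$ be the action of $\pi$ on the emulated firings $\tilde X$. Every agent can decode every copy from the broadcasts, so every agent knows $\tilde X$, $\tQ$ and $r$. The agent of link $e$ runs it at rate $r_e$. By Lemma~\ref{lem:clock}(b), the processes $X_e$ are the real firings. Parts (a) and (c) of the lemma give the law of $\tQ$ and the bound on broadcasts.

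If $Q_j(t)>0$, let $s$ be the last time at which buffer $j$ became nonempty. During $[s,t]$, every firing of an outgoing link removes a job, and every firing of an incoming link adds at most one. Applying Theorem~\ref{thm:poisson}(ii) to each of the $d_j$ links,
\[
Q_j(t)\le\sum_{e\text{ into }j}X_e[s,t]-\sum_{e\text{ out of }j}X_e[s,t]\le\tQ_j(t)-\tQ_j(s-)+d_j(x-1).\qedhere
\]
\end{proof}

\subsection{General Service Times}

Fix a server and drop its index. Let $a_1\le a_2\le\cdots$ be the arrival times of its jobs, and let $b_1,b_2,\dots$ be their service times. Apply the i.i.d.\ exchange scheme to $(b_n)$. The outputs $(c_n)$ do not depend on the arrival times, and are independent across servers. Define
\[
C_n=\max_{p\le n}\,(a_p+b_p+\dots+b_n),\qquad\hat C_n=\max_{p\le n}\,(a_p+c_p+\dots+c_n),
\]
with $C_0=\hat C_0=0$. Then $C_n$ is the real completion time of job $n$, and $\hat C_n$ is its completion time in a FIFO queue with service times $(c_n)$. By Theorem~\ref{thm:iid}(ii),
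\begin{equation}\label{eq:close}
|C_n-\hat C_n|<w\qquad\text{for all }n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The server performs step $n$ at time $a_n$, and the load balancer gives emulated job $n$ the service time $c_n$. Theorem~\ref{thm:iid}(i) gives exactness, and \eqref{eq:close} compares the completion times.

The event $\{a_n\le t\}$ is determined by $c_1,\dots,c_{n-1}$ and by variables independent of this server's scheme. By Theorem~\ref{thm:iid}(iii), the expected number of rejections among the jobs that have arrived by time $t$ is
\begin{equation}\label{eq:count}
\sum_{n\ge1}\frac{80\sigma^2}{w^2}\,\PP(a_n\le t)=\frac{80\sigma^2}{w^2}\,\E A_i(t).
\end{equation}
Each rejection costs one message.
\end{proof}

When service times are learned only by serving, step $n$ cannot be performed before time $C_n$. The emulation may need a service time earlier than that. We let the load balancer fill such gaps with independent samples, and show that it needs only a few.

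\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{The emulation.} The load balancer holds private \emph{spare} samples $z_1,z_2,\dots$, i.i.d.\ with law $F$. Define the \emph{release time} of $c_n$ by
\[
\theta_n=\max\{\hat C_{n-1},a_n\}+w.
\]
Suppose that emulated job $j$ enters service at time $s$, and that $c_n$ is the first unused output, so that $n\le j$. If $s\ge\theta_n$, the job receives the service time $\tilde b_j=c_n$. Otherwise $\tilde b_j$ is the next spare. Let $H(j)$ be the number of spares given to the first $j$ jobs.

The time $\theta_n$ depends only on $a_1,\dots,a_n$ and on the values $c_1,\dots,c_{n-1}$, which have already been used. Order the emulated service starts of all servers chronologically. Each one takes the next unused term of one of $2K$ independent i.i.d.\ sequences. The choice of sequence depends only on the arrival process, the randomness of $\pi$, and terms taken earlier. Each new service time therefore has law $F_i$ given all of these, and the emulation is exact.

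\emph{The messages.} The server performs step $n$ at time $C_n$, and sends a report if it rejects. By \eqref{eq:close},
\begin{equation}\label{eq:intime}
C_{n-1}<\theta_n,\qquad C_n<\hat C_n+w=\theta_n+c_n.
\end{equation}
By the first inequality, all reports of earlier steps are sent before $\theta_n$. So both sides know $\theta_n$ and the proposal $\bar c_n$ by time $\theta_n$. If real job $n$ is unfinished at time $\theta_n+\bar c_n$, the server sends a \emph{warning} with index $n$ at that time. By the second inequality, a warning can occur only if step $n$ is a rejection.

Consider an emulated job that starts at $s\ge\theta_n$ and is assigned $c_n$. If neither a report nor a warning with index $n$ has arrived by time $s+\bar c_n$, the load balancer ends the job then. Otherwise it ends the job at time $s+b_n$.

We check that this rule can be carried out and ends the job at time $s+c_n$. On acceptance no message with index $n$ is sent, and $c_n=\bar c_n$. On rejection, the report or the warning arrives by time $\theta_n+\bar c_n\le s+\bar c_n$, so the proposal is not used. By \eqref{eq:intime}, the report containing $b_n=c_n$ arrives before time $s+b_n$.

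Each rejection costs at most two messages, both sent after $a_n$. The event $\{a_n\le t\}$ again depends on this server's scheme only through $c_1,\dots,c_{n-1}$. So \eqref{eq:count} gives the message bound.

\emph{The queue lengths.} By \eqref{eq:intime}, the emulated job that uses $c_n$ finishes after real job $n$. Every other emulated job uses a spare. Hence $\tD_i(t)\le D_i(t)+H(A_i(t))$, which is the stated inequality.

\emph{The number of spares.} Suppose that job $j$ starts at time $s$ and receives the spare $z_{h+1}$. Then $s<\theta_n$ with $n=j-h$. For some $p\le n$,
\[
\theta_n=w+a_p+c_p+\dots+c_{n-1},\qquad\text{while}\qquad s\ge a_p+\tilde b_p+\dots+\tilde b_{j-1}.
\]
Let $k=H(p-1)$. Emulated jobs $p,\dots,j-1$ used exactly the values $c_{p-k},\dots,c_{n-1}$ and $z_{k+1},\dots,z_h$. Cancelling common terms in $s<\theta_n$ gives
\begin{equation}\label{eq:spare}
(c_{p-k}+\dots+c_{p-1})+(z_{k+1}+\dots+z_h)<w.
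\end{equation}
The left side has $h$ terms. If each is at least $b_{\min}$, then $h+1\le\lceil w/b_{\min}\rceil$. This proves (a).

For (b), fix a number $n$ of jobs. If $H(n)>h$, then \eqref{eq:spare} holds for some $p\le n$ and $0\le k\le\min\{h,p-1\}$. For each such pair, the left side is a sum $\Sigma$ of $h$ independent variables with law $F$. For $\lambda>0$ we have $\E e^{-\lambda b}\le\exp(-\lambda/\mu+\lambda^2\E b^2/2)$. Taking $\lambda=1/(2\mu\E b^2)$ and using $w\le h/(2\mu)$,
\[
\PP(\Sigma<w)\le\exp\Big(-\frac{h}{8\mu^2\E b^2}\Big).
\]
Since $\mu^2\E b^2=1+\mu^2\sigma^2$, a union bound over the pairs proves (b).
\end{proof}

\section{Connecting Communication to Performance}\label{sec:connect}

\subsection{The Quadratic Rate Is Necessary}

We use the optimality of JSQ \citep{Win,Web}. For identical exponential FIFO servers with Poisson arrivals, JSQ minimizes the expected number of jobs in the system at every time, among all non-anticipating routing rules. In particular, comparison with uniformly random routing shows that this expectation is bounded in time when the load is below one.

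\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=(520x)^2$ and $c=1/(8\cdot520^2)$, so that $\eps\le1/(8L)$. Write $\lambda=2(1-\eps)\in[1,2)$ and $\Delta=|Q_1-Q_2|$. Below, the \emph{average} of a function of time is the upper limit of its means over $[0,t]$.

Under JSQ, the drift of $\Delta^2$ is at most $-2\lambda\Delta+\lambda+2$. So the average of $\E\Delta^{\rm JSQ}(t)$ is at most $3/2$. Since $\Delta=2\max_iQ_i-Q_1-Q_2$, condition \eqref{eq:guarantee} and the optimality of JSQ give $\E\Delta(t)\le\E\Delta^{\rm JSQ}(t)+2x$ for large $t$. The average of $\E\Delta(t)$ is thus at most $4x$, and the average of $\PP(\Delta(t+L)>32x)$ is at most $1/8$.

Let $S_1$ and $S_2$ be the Poisson streams of potential completions. Call a point of $S_i$ \emph{wasted} if it finds queue $i$ empty. The expected number of wasted points by time $t$ is $2\eps t+\E[Q_1(t)+Q_2(t)]$, and the last term is bounded by \eqref{eq:guarantee}. So the average probability of a wasted point in $(t,t+L]$ is at most $2\eps L\le1/4$.

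Let $A_i^0$ be the number of jobs that the load balancer would send to server $i$ during $(t,t+L]$ if it received no message in that interval. If there is no message and no wasted point in the interval, then
\[
(Q_1-Q_2)(t+L)=Y-S_1(t,t+L],\qquad Y:=(Q_1-Q_2)(t)+A_1^0-A_2^0+S_2(t,t+L].
\]
The variable $Y$ is independent of $S_1(t,t+L]$. Every atom of a Poisson law with mean $L$ is at most $L^{-1/2}$. Hence
\[
\PP\big(|Y-S_1(t,t+L]|\le32x\big)\le65x/\sqrt L=1/8.
\]

Adding the three bounds, the average probability that $(t,t+L]$ contains no message is at most $1/2$. Therefore $\liminf_t\E M(t)/t\ge1/(2L)$. Since $\E A(t)\le2t$, the result follows.
\end{proof}

\subsection{Accuracy Alone Is Not Sufficient}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let one job arrive every $0.9$ time units, and let $\mu_1=1$ and $\mu_2=1/2$. The algorithm sends a job to server 1 if that server appears empty, and to server 2 otherwise.

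Under full information, server 1 holds exactly one job just after each arrival. Each job after the first therefore goes to server 2 independently with probability $e^{-0.9}$. Server 2 is then a $GI/M/1$ queue with arrival rate $e^{-0.9}/0.9<0.46<\mu_2$, and the system is stable.

Under ET-$x$ with MSR, an emulated job occupies server 1 for one time unit. Two consecutive jobs can both go to server 1 only if that server sends a message between their arrivals. It follows that $A_1(t)\le A_2(t)+1+M_1(t)$. Each message requires at least $x$ real or $x$ emulated departures since the previous one. By time $t$, server 1 has at most $10t/9$ real and $t$ emulated departures, so $M_1(t)\le19t/(9x)$. Hence
\[
\liminf_{t\to\infty}\frac{A_2(t)}{t}\ge\frac59-\frac{19}{18x}>\frac12\qquad\text{for }x\ge20,
\]
and $Q_2(t)$ grows linearly.
\end{proof}

\subsection{Diffusion Scale}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
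We may assume that $m_n\le\sqrt n$. Put $y_n=\sqrt{n/m_n}$, so that $y_n\ge n^{1/4}$ and $y_n=o(\sqrt n)$. For large $n$, apply Theorem~\ref{thm:gen} with $w_i=y_n/(n\bar\mu_i)$. The expected number of messages by time $T$ is $O(n/y_n^2)=O(m_n)$.

Since $A^n(T)/n$ is tight, it suffices to consider the first $\Lambda n$ jobs at each server, for a fixed integer $\Lambda$. Let $h_n=\lceil2y_n\rceil$. By Theorem~\ref{thm:gen}(b), $H_i(\Lambda n)\le h_n$ with probability tending to one. This gives the claim for the queue lengths.

For the workloads, fix a server and multiply all its times by $n\bar\mu_i$. In the notation of the proof of Theorem~\ref{thm:gen},
\[
\sum_{k\le j}(\tilde b_k-c_k)=(z_1+\dots+z_{H(j)})-(c_{j-H(j)+1}+\dots+c_j).
\]
Let $\Gamma_n$ be the largest absolute value of this quantity over $j\le\Lambda n$. By Donsker's theorem, the largest sum of $h_n$ consecutive terms among $\Lambda n$ i.i.d.\ variables with mean $1$ and finite variance is $h_n+o(\sqrt n)$ in probability. So $\Gamma_n=o(\sqrt n)$ in probability. The emulated completion time of job $j$ is $\max_{p\le j}(a_p+\tilde b_p+\dots+\tilde b_j)$. By \eqref{eq:close}, it differs from $C_j$ by at most $y_n+2\Gamma_n$. The workload is the time remaining until the most recent arrival completes, so the real and emulated workloads also differ by at most $y_n+2\Gamma_n$.
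\end{proof}

\begin{thebibliography}{99}

\bibitem[B\"auerle(2000)]{Bau}
B\"auerle, N. (2000). Asymptotic optimality of tracking policies in stochastic networks. \emph{Annals of Applied Probability}, 10(4):1065--1083.

\bibitem[Bertoin(1997)]{Ber}
Bertoin, J. (1997). Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. \emph{Annals of Applied Probability}, 7(1):156--169.

\bibitem[Br\'emaud(1981)]{Bre}
Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Burke(1956)]{Bur}
Burke, P.~J. (1956). The output of a queuing system. \emph{Operations Research}, 4(6):699--704.

\bibitem[Diaconis et~al.(2000)]{DHN}
Diaconis, P., Holmes, S., and Neal, R.~M. (2000). Analysis of a nonreversible Markov chain sampler. \emph{Annals of Applied Probability}, 10(3):726--752.

\bibitem[Ethier and Kurtz(1986)]{EK}
Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

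\bibitem[Freirich et~al.(2023)]{FMM}
Freirich, D., Michaeli, T., and Meir, R. (2023). Perceptual Kalman filters: Online state estimation under a perfect perceptual-quality constraint. arXiv:2306.02400.

\bibitem[Gamarnik et~al.(2018)]{GTZ}
Gamarnik, D., Tsitsiklis, J.~N., and Zubeldia, M. (2018). A lower bound on the queueing delay in resource constrained load balancing. arXiv:1807.02882.

\bibitem[Guo and Kostina(2020)]{GK}
Guo, N. and Kostina, V. (2020). Optimal causal rate-constrained sampling for a class of continuous Markov processes. arXiv:2002.01581.

\bibitem[Kelly(1979)]{Kel}
Kelly, F.~P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.

\bibitem[Liu and Modiano(2022)]{LM}
Liu, B. and Modiano, E. (2022). Universal policy tracking: Scheduling for wireless networks with delayed state observation. arXiv:2209.13812.

\bibitem[Luo and Zubeldia(2025)]{LZ}
Luo, Y. and Zubeldia, M. (2025). Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982.

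\bibitem[Maglaras(2000)]{Mag}
Maglaras, C. (2000). Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. \emph{Annals of Applied Probability}, 10(3):897--929.

\bibitem[Mendelson and Kuang(2022)]{MK}
Mendelson, G. and Kuang, X. (2022). Load balancing using sparse communication. arXiv:2206.02410, version of May 2024.

\bibitem[Saldi et~al.(2015)]{SLY}
Saldi, N., Linder, T., and Y\"uksel, S. (2015). Output constrained lossy source coding with limited common randomness. \emph{IEEE Transactions on Information Theory}, 61(9):4984--4998.

\bibitem[van~der Boor et~al.(2019)]{BBL}
van~der Boor, M., Borst, S., and van Leeuwaarden, J. (2019). Hyper-scalable JSQ with sparse feedback. arXiv:1903.02337.

\bibitem[Vargaftik et~al.(2020)]{VKO}
Vargaftik, S., Keslassy, I., and Orda, A. (2020). LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2003.02368.

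\bibitem[Weber(1978)]{Web}
Weber, R.~R. (1978). On the optimal assignment of customers to parallel servers. \emph{Journal of Applied Probability}, 15(2):406--413.

\bibitem[Winston(1977)]{Win}
Winston, W. (1977). Optimality of the shortest line discipline. \emph{Journal of Applied Probability}, 14(1):181--189.

\bibitem[Zhou et~al.(2020)]{ZSW}
Zhou, X., Shroff, N., and Wierman, A. (2020). Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908.

\end{thebibliography}

\end{document}
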